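# Simple consensus protocols for weakly coupled nonlinear agents: an approximate maximum principle independent of the network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak diffusive coupling synchronizes heterogeneous agents that are input-feedforward passive (IFP). The proof needs a global dissipation inequality, and its bounds for an individual agent deteriorate as the network grows. We remove both limitations for compact families of smooth nonlinear agents with scalar outputs, each having an exponentially attracting curve of equilibria and a positive low-frequency gain. The agents interact over a fixed directed graph, through smooth sector nonlinearities and constant delays. Suppose that the delays and output histories are bounded, and that the initial states range over a compact set from which uncoupled agents settle in an interval shorter than the range of the sector condition. We prove that there is a coupling threshold, independent of the number of agents and of the graph, below which the outputs stay in a prescribed neighborhood of this interval after a fixed transient. They reach consensus whenever the graph has a directed spanning tree. The agents need not be IFP or minimum phase. Near an equilibrium, we obtain a network-independent basin and peak bound for arbitrary constant delays, provided that the in-degrees $d_i$ are bounded and the passivity indices of the linearizations satisfy $\alpha_id_i\le\vartheta<1/2$. The constant $1/2$ cannot be increased.

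## 1. Introduction

Few algorithms in multi-agent control are simpler than diffusive coupling, in which each agent feeds back the differences between its neighbors' outputs and its own. For first-order agents, its success is explained by a *maximum principle*: the interval spanned by the outputs can only shrink (Moreau, 2005; Lin et al., 2007). Nonlinearities therefore matter only on the initial interval, and transients do not grow with the number of agents.

Agents with internal dynamics or reaction delays lose this property. Heterogeneous agents of this kind can be synchronized by internal model controllers (Wieland et al., 2011; Isidori et al., 2014), which give up the simplicity of the protocol. Passivity retains it (Chopra and Spong, 2006; Arcak, 2007), and so does a limited shortage of passivity (Qu and Simaan, 2014). In particular, Proskurnikov and Mazo (2017) proved that linear coupling synchronizes IFP($\alpha_i$) agents over a strongly connected graph if the in-degrees satisfy $\alpha_id_i<1/2$. Related frequency-domain criteria for linear agents appear in Lee and Spong (2006) and Lestas and Vinnicombe (2010). Recent work treats IFP agents with odd nonlinear couplings on undirected graphs (Su et al., 2026) and passive agents on digraphs (Yue and Zelazo, 2025).

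Dissipativity does not, however, replace the maximum principle. It bounds a weighted sum of storage functions, and so does not prevent a large network from concentrating its energy in one agent. The dissipation inequality must then hold globally, which excludes very simple nonlinear agents. Singular perturbation arguments meet a similar obstacle. They approximate a weakly coupled network by a first-order one, but the errors accumulate over the consensus time, which is unbounded over graphs.

Size-independent bounds are available under a strict small-gain condition (Besselink and Knorn, 2018). This condition fails for purely relative feedback, where the static gain from the neighbors to an agent equals one. Requiring that no agent amplifies peaks then forces a nonnegative impulse response (see Monteil et al., 2016). Criteria without this requirement are known for homogeneous linear chains (Thomée, 1965; Paunonen and Seifert, 2017).

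In this paper, we show that weak coupling restores an approximate maximum principle, uniformly over all fixed directed graphs. The agents have scalar outputs and belong to a compact family. Each has a curve of equilibria, along which its linearization is an integrator in series with a stable system of positive static gain. Our first theorem concerns large initial disagreements within the sector range of the couplings, with bounded delays. It gives one coupling threshold for all networks. Our second theorem shows that, for small disagreements and bounded degrees, the gains may approach the bound of Proskurnikov and Mazo up to any fixed margin. Only the linearizations need to be IFP. We know of no earlier bounds of this kind for heterogeneous nonlinear agents on general digraphs. We apply the results to traffic flow models and phase-locked loops.

## 2. Preliminaries

This section introduces the networks and the agents.

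### 2.1 Graphs and protocols

A weighted digraph on $\{1,\dots,N\}$ is given by gains $a_{ij}\ge0$ with $a_{ii}=0$. It has an arc from $j$ to $i$ if $a_{ij}>0$. The *in-degree* of node $i$ is $d_i=\sum_ja_{ij}$. A *root* is a node from which all other nodes can be reached. The graph has a *directed spanning tree* if it has a root.

We study the protocol
$$u_i(t)=\sum_{j=1}^Na_{ij}\,\varphi_{ij}\big(y_j(t-\tau_{ij})-y_i(t)\big),\tag{1}$$
where $\tau_{ij}\ge0$ are constant communication delays.

**Assumption 1.** There are constants $\Gamma\ge1$ and $\ell_0>0$ such that each coupling $\varphi=\varphi_{ij}\in C^2(\mathbb R)$ satisfies
$$\varphi(0)=0,\quad\varphi'(0)=1,\quad|\varphi''|\le\Gamma,\quad\varphi(s)/s\ge1/\Gamma\ \text{ for }0<|s|\le\ell_0.$$

The couplings need not be odd or monotone. The linear protocol admits any $\ell_0$, and $\varphi=\sin$ admits any $\ell_0<\pi$.

### 2.2 Agents and their passivity indices

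Agent $i$ has a scalar input $u_i$, a scalar output $y_i$ and a possibly empty vector $\xi_i$ of internal variables. It obeys
$$\dot x_i(t)=f_i\big(x_i(t),u_i(t-\theta_i)\big),\qquad x_i=(y_i,\xi_i).\tag{2}$$
The pairs $(f_i,\theta_i)$ are taken from a *compact family* $\mathcal F$. This means that finitely many state dimensions occur and that, for each of them, the pairs form a compact subset of $C^2_{\rm loc}\times[0,\infty)$. Any finite list of $C^2$ models is such a family.

The initial data are $\xi_i(0)$ and bounded continuous histories $y_i(t)$, $t\le0$. Formula (1) defines the inputs for all $t$. An agent *starts at rest* if its history is constant and $\xi_i(0)=0$.

**Assumption 2.** There is an open interval $J$ such that the following holds for all $(f,\theta)\in\mathcal F$ and $c\in J$.

1. The state $(c,0)$ is an equilibrium for $u=0$. The linearization there thus has the form $\dot y=\mathsf C\xi+\mathsf Du(t-\theta)$, $\dot\xi=\mathsf A\xi+\mathsf Bu(t-\theta)$.
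2. The matrix $\mathsf A$ is Hurwitz and $H(0)>0$, where $H(s)=e^{-\theta s}\big(\mathsf D+\mathsf C(sI-\mathsf A)^{-1}\mathsf B\big)$.

Recall that a system is IFP($\alpha$) if $V(x(T))-V(x(0))\le\int_0^T(yu+\alpha u^2)\,dt$ for some storage function $V\ge0$. The linearization has the transfer function $H(s)/s$, and its *passivity index* is
$$\alpha(c)=-\inf_{\omega\ne0}\operatorname{Re}\frac{H(\imath\omega)}{\imath\omega}.\tag{3}$$
The function under the infimum equals $\operatorname{Im}H(\imath\omega)/\omega$. It extends continuously to $\omega=0$ and is $O(1/|\omega|)$ at infinity. Hence $\alpha(c)$ is finite, nonnegative and continuous in $(f,\theta,c)$. We write $\alpha_i(c)$ for the index of agent $i$.

**Definition 1.** A solution *reaches consensus* if there is $c_\infty$ such that $x_i(t)\to(c_\infty,0)$ as $t\to\infty$ for all $i$.

## 3. Main Results: Network-Independent Consensus under Weak Coupling

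Throughout this section, $\mathcal F$, $\Gamma$ and $\ell_0$ are fixed. All proofs are given in the Appendix.

### 3.1 Consensus from large initial disagreements

A state of an agent has *rest level* $c$ if the motion from this state with $u\equiv0$ converges to $(c,0)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $[m_0,M_0]\subset J$ and let $M_0-m_0<\ell_0$. Let $\mathcal X$ be a compact set of pairs (agent from $\mathcal F$, state), each having a rest level in $[m_0,M_0]$. For any $\varepsilon,B,\bar\tau>0$ there exist $d_0,T_0,B_0>0$ with the following property.*

*Consider any network (1), (2), of any size, with $d_i\le d_0$ and $\tau_{ij}\le\bar\tau$. Let the agents with their initial states belong to $\mathcal X$, and let the output histories be bounded by $B$. Then:*

1. *The solution exists for all $t\ge0$, satisfies $|x_i(t)|\le B_0$, and*
$$m_0-\varepsilon\le y_i(t)\le M_0+\varepsilon\qquad\forall i,\ \forall t\ge T_0.\tag{4}$$
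2. *If the graph has a directed spanning tree, the solution reaches consensus.*

*For agents that all start at rest, (4) holds with $T_0=0$, and $d_0$ can be chosen independently of $\bar\tau$.*

The constants $d_0,T_0,B_0$ depend neither on $N$ nor on the graph. No lower bound on the nonzero gains is required.

**Remark 1.** The spanning tree condition cannot be weakened. A graph without a root contains two disjoint groups of nodes that receive no arcs from outside, and these groups can stay at different levels forever.

### 3.2 The sharp coupling bound near an equilibrium

For small disagreements, the admissible coupling strength is explicit.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $c_0\in J$, $\bar d>0$ and $0<\vartheta<1/2$. There exist $K,\varepsilon_0>0$ with the following property. Consider any network (1), (2), of any size and with any constant delays $\tau_{ij}$, such that*
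$$d_i\le\bar d,\qquad\alpha_i(c_0)\,d_i\le\vartheta\qquad\forall i.\tag{5}$$
*Let $0<\varepsilon\le\varepsilon_0$, and suppose that $|\xi_i(0)|\le\varepsilon$ and $|y_i(t)-c_0|\le\varepsilon$ for all $i$ and $t\le0$. Then:*

1. *The solution exists for all $t\ge0$, and $|x_i(t)-(c_0,0)|\le K\varepsilon$ for all $i$ and $t\ge0$.*
2. *If the graph has a directed spanning tree, the solution reaches consensus.*

*If the agents and the couplings are linear, the restriction $\varepsilon\le\varepsilon_0$ is unnecessary.*

Every agent may be perturbed by $\varepsilon$, so the total energy of the perturbation need not be small. The next statement shows that the conditions on the linearization cannot be dropped.

**Proposition 1.** *Let an agent satisfy part 1 of Assumption 2, and let $c\in J$. Couple copies of this agent linearly, with gain $d>0$ and no communication delay.*

1. *If all solutions of a leader–follower pair, linearized at level $c$, reach consensus, then part 2 of Assumption 2 holds at $c$.*
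2. *If part 2 holds and $\alpha(c)d>1/2$, then the equilibrium at level $c$ is unstable on every sufficiently long directed ring.*

The second statement is a form of the classical string instability of Chandler et al. (1958).

### 3.3 Examples

**An agent that is not IFP.** Consider
$$\dot y=2\xi-u+u^2,\qquad\dot\xi=-\xi+u.$$
Here $H(s)=(1-s)/(1+s)$ and $J=\mathbb R$. Every state has the rest level $y+2\xi$. With linear couplings, Theorem 1 thus applies to every bounded set of initial data.

To see that this agent is not IFP($\alpha$) for any $\alpha$, take a nonzero periodic input with $\int(u+u^2)=0$ over a period. It produces a periodic solution. Adding a constant $c$ to $y$ gives another periodic solution and changes the supply over a period by $-c\int u^2$. For large $c$ the supply is negative, so no storage function exists.

The example also shows that $\varepsilon$ cannot be removed from (4). Let all agents start at rest, and let one with the largest output have a lower neighbor. Its input is then negative, so its output initially increases, however weak the coupling is.

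**An agent for which the range matters.** For $\dot y=u-u^3$ one has $\alpha\equiv0$. A linearly coupled follower nevertheless moves away from a constant leader as soon as $|u|>1$. Hence $d_0$ in Theorem 1 must depend on the range of the initial data, and Theorem 2 cannot be global for nonlinear agents.

## 4. Consensus in Traffic Flow Models and Networks of Phase-Locked Loops

We illustrate the theorems with two models.

### 4.1 A traffic flow model with nonlinear driver responses

Let the velocities of $N$ vehicles obey
$$\dot v_i(t)=S_i\big(v_i(t),u_i(t-\theta_i)\big),\qquad u_i=\sum_ja_{ij}\varphi_{ij}(v_j-v_i).\tag{6}$$
The pairs $(S_i,\theta_i)$ belong to a compact family with $S_i(v,0)=0$ and $\partial_uS_i(v,0)>0$ on $J$, and the couplings satisfy Assumption 1. The model allows speed-dependent sensitivities, smooth acceleration limits and different reactions to faster and slower vehicles. Proskurnikov and Mazo (2017) treat its linear version on strongly connected graphs. Formula (3) gives $\alpha_i(v)=\theta_i\,\partial_uS_i(v,0)$.

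**Corollary 1.** *Suppose that $d_i\le\bar d$ and $\theta_id_i\,\partial_uS_i(v_*,0)\le\vartheta<1/2$ for some $v_*\in J$. There are $K,\varepsilon_0>0$, independent of $N$ and of the graph, such that velocity histories within $\varepsilon\le\varepsilon_0$ of $v_*$ produce velocities that remain within $K\varepsilon$ of $v_*$. If the graph has a directed spanning tree, the velocities converge to a common value.*

### 4.2 Mutually coupled phase-locked loops

Consider oscillators with a common free-running frequency $\Omega$:
$$\dot\phi_i=\Omega+F_i(d/dt)\,u_i(t-\theta_i),\qquad u_i=\sum_ja_{ij}\sin(\phi_j-\phi_i).\tag{7}$$
The loop filters are taken from a finite list of stable proper rational functions with $F_i(0)>0$, and the delays $\theta_i$ have a common bound. The filters may be resonant or non-minimum phase. Theorem 1 applies to the outputs $y_i=\phi_i-\Omega t$.

**Corollary 2.** *For any $0<\ell_1<\ell_2<\pi$ there is $d_0>0$, independent of $N$ and of the graph, with the following property. Let $d_i\le d_0$, and let the loops start at rest with phases in an arc of length $\ell_1$. Then the phase differences never exceed $\ell_2$. They tend to zero if the graph has a directed spanning tree.*

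## 5. Conclusions and Future Work

Under Assumptions 1 and 2, weak diffusive coupling gives an approximate maximum principle and, on graphs with a root, consensus. The coupling threshold and the bounds do not depend on the network. Near an equilibrium, the admissible gains are determined by the passivity indices of the linearizations.

Our proofs use scalar outputs, fixed graphs and constant delays, and they do not give practical values of $d_0$, $K$ or $\varepsilon_0$. Vector outputs, convergence rates, the boundary case $\alpha_id_i=1/2$ and synchronization to general periodic motions remain to be studied.

## Appendix A. Technical Proofs

Both theorems follow from one proposition. Fix a compact interval $Y\subset J$ of length $0<|Y|\le\ell_0$ and numbers $\bar d>0$, $0<\vartheta<1/2$. Consider networks with
$$d_i\le\bar d,\qquad\alpha_i(c)d_i\le\vartheta\qquad\forall i,\ \forall c\in Y,\tag{A.1}$$
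and put $d=\max_id_i$. Unless stated otherwise, constants depend only on $\mathcal F,\Gamma,Y,\bar d,\vartheta$. The constant $C>0$ may change from line to line.

**Proposition 2.** *There is $\nu\in(0,1)$ with the following property. Let (A.1) hold, let $[m,M]\subset\operatorname{int}Y$, and put $\ell=M-m$. Suppose that for some $h>0$ and all $i,j$,*
$$\min(d,\ell)\le\nu,\qquad m+h\le y_i(0)\le M-h,\tag{A.2}$$
$$\max\Big\{|\xi_i(0)|,\ \sup_{t\le0}|y_i(t)-y_i(0)|,\ d\,|y_i(0)-y_j(0)|\Big\}\le\frac{\nu h^2}{\ell}.\tag{A.3}$$
*Then the solution exists for all $t\ge0$, with $m<y_i(t)<M$ and $|\xi_i(t)|\le C\ell$. If the graph has a root, the solution reaches consensus.*

We shall place the rescaled gaps $M-y_i$ in a convex set of positive *signals* that every agent preserves. Convexity handles the graph, and invariance under time shifts handles the delays. The difficulty is that the agents' impulse responses change sign. We overcome it by constraining a signal together with its images under all chains of linearized agents.

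Lemma 2 adapts the saddle-point method for local limit theorems (Richter, 1957). For signed kernels, compare Thomée (1965) and Diaconis and Saloff-Coste (2014). The concave bound on the derivative in Definition 2 is inspired by Hamilton (1993) and Kiselev et al. (2007).

### A.1 Auxiliary lemmas

Choose $a_*>0$ such that $\vartheta'=\vartheta+a_*\max_{\mathcal F\times Y}\alpha<1/2$. We add a fictitious self-loop of weight $a_*$ at each node by setting
$$b_i=d_i+a_*,\quad p_{ij}=a_{ij}/b_i\ \ (j\ne i),\quad p_{ii}=a_*/b_i,\quad\tau_{ii}=0,\quad\varphi_{ii}(s)=s.$$
Then $\sum_jp_{ij}=1$ and $p_{ii}\ge1/C$.

For an agent in $\mathcal F$, a level $c\in Y$ and a gain $b\in[a_*,\bar d+a_*]$ with $\alpha(c)b\le\vartheta'$, define causal kernels $k,g$ by their Laplace transforms
$$\hat k(s)=\frac1{s+bH(s)},\qquad\hat g(s)=bH(s)\hat k(s)=1-s\hat k(s).$$
These parameters form a compact set. Note that $\hat g(0)=1$ and $\hat k(0)=1/(bH(0))$. We write $H*u$ for the response of the system $H$ to a bounded input $u$ acting since $t=-\infty$.

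**Lemma 1.** *There are $\lambda,\rho_0>0$ such that the following holds.*

1. *For $t\ge0$, $\omega\in\mathbb R$ and $\operatorname{Re}s\ge-\lambda$,*
$$|k(t)|+|g(t)|+\|e^{\mathsf At}\|\le Ce^{-2\lambda t},\qquad|\hat g(\imath\omega)|^2\le\frac1{1+\omega^2/C},\qquad|\hat g(s)|\le\frac C{1+|s|}.$$
2. *If $|\xi(t_0)|\le\rho_0$, then, as long as $y\in Y$ and $|u(\cdot-\theta)|\le\rho_0$, an agent satisfies $|\dot y(t)|\le C(|\xi(t)|+|u(t-\theta)|)$ and*
$$|\xi(t)|\le Ce^{-2\lambda(t-t_0)}|\xi(t_0)|+C\int_{t_0}^te^{-2\lambda(t-s)}|u(s-\theta)|\,ds.\tag{A.4}$$

*Proof.* For $0<b'\le b$ and $\omega\neq0$,
$$|\imath\omega+b'H(\imath\omega)|^2=b'^2|H(\imath\omega)|^2+\omega^2\Big(1+2b'\operatorname{Re}\frac{H(\imath\omega)}{\imath\omega}\Big).\tag{A.5}$$
The last bracket is at least $1-2\vartheta'>0$. This gives the bound on $\hat g(\imath\omega)$. Together with $H(0)>0$, it also shows that $s+b'H(s)$ has no imaginary zeros.

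Any zero in the right half-plane satisfies $|s|\le Cb'$. For small $b'$ such a zero would have $\operatorname{Re}s=-b'\operatorname{Re}H(s)<0$, so there is none. By the argument principle, there is none for $b'=b$.

By compactness, there is $\lambda\in(0,1/4)$ such that no zeros lie in $\operatorname{Re}s\ge-2\lambda$ and $\|e^{\mathsf At}\|\le Ce^{-3\lambda t}$. In this half-plane $H$ is bounded and $|\hat k(s)-1/(s+1)|\le C(1+|s|)^{-2}$. Laplace inversion gives the bound on $k$. The remaining bounds in statement 1 follow from $g=bH*k$.

For statement 2, let $P(c)$ solve $\mathsf A^\top P+P\mathsf A=-I$ at level $c$. This matrix is uniformly positive definite and uniformly bounded in $C^1(Y)$. The bound on $\dot y$ holds because $f$ vanishes when $\xi=0$ and $u=0$. For $|\xi|,|u|\le1$ we therefore have
$$\tfrac{d}{dt}\,\xi^\top P(y)\xi\le-|\xi|^2+C|\xi|^3+C|\xi||u(t-\theta)|.$$
For small $\rho_0$, the vector $\xi$ stays in the region $C|\xi|\le1/2$. Integrating the resulting inequality for $(\xi^\top P\xi)^{1/2}$ gives (A.4), after decreasing $\lambda$ if necessary. ∎

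Let $\mathcal K_n$ be the set of convolutions $g_1*\dots*g_n$ of $n$ such kernels, possibly all different. Let $\mathcal K_0$ consist of the Dirac measure. Every $G\in\mathcal K_n$ has integral one. Long convolutions are positive up to an exponentially small error.

**Lemma 2.** *There are $L\ge1$, $\lambda_1>0$ and $n_1$ such that every $G\in\mathcal K_n$ with $n\ge n_1$ is $C^1$ and is positive on an interval $I\subset[0,Ln]$ for which*
$$\int_I\frac{|G'|^3}{G^2}\,dt\le Cn^{-3/2},\qquad\int_{\mathbb R\setminus I}(|G|+|G'|)e^{\lambda_1|t|}dt\le e^{-\lambda_1n}.\tag{A.6}$$

*Proof.* By Lemma 1, the functions $\chi=\log\hat g$ are analytic and uniformly bounded on a fixed disc about zero. They are real on the real axis, and $\chi''(0)\ge1/C$. Hence there are $r_0,c_1>0$ with $\operatorname{Re}\chi''(s)\ge c_1$ for $|s|\le2r_0$. Taylor's formula gives
$$|\hat g(\sigma+\imath\omega)|\le\hat g(\sigma)e^{-c_1\omega^2/2}\qquad\text{for }|\sigma|,|\omega|\le r_0.$$

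For $|\omega|\ge r_0$, the values $|\hat g(\imath\omega)|$ are uniformly less than one. Moreover, in the strip $|\sigma|\le\lambda$ the functions $\hat g$ are uniformly Lipschitz and are $O(1/|\omega|)$. Consequently, for some $\sigma_0\in(0,r_0]$ and $c_2>0$,
$$|\hat g(\sigma+\imath\omega)/\hat g(\sigma)|^2\le(1+c_2\omega^2)^{-1}\qquad\text{for }|\sigma|\le\sigma_0,\ \omega\in\mathbb R.$$

Put $\Psi=\sum_{l=1}^n\log\hat g_l$ and $t_*=-\Psi'(0)$. Then $|t_*|\le Cn$, and $c_1n\le\Psi''\le Cn$ on $[-\sigma_0,\sigma_0]$. For $n\ge4$, $|\sigma|\le\sigma_0$ and $j=0,1$, Laplace inversion yields
$$G^{(j)}(t)=\frac{e^{\sigma t+\Psi(\sigma)}}{2\pi\sqrt n}\int_{\mathbb R}\Big(\sigma+\frac{\imath\omega}{\sqrt n}\Big)^je^{\imath\omega t/\sqrt n}\,\frac{\hat G(\sigma+\imath\omega/\sqrt n)}{\hat G(\sigma)}\,d\omega.\tag{A.7}$$
The last fraction is bounded in modulus by $(1+c_2\omega^2/n)^{-n/2}\le(1+c_2\omega^2/4)^{-2}$. Thus, for some $C_1$,
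$$|G(t)|+|G'(t)|\le Cn^{-1/2}e^{\sigma(t-t_*)+C_1n\sigma^2}.\tag{A.8}$$

Let $I=\{t:|t-t_*|\le c_1\sigma_0n\}$. For $t\in I$ there is $\sigma$ with $\Psi'(\sigma)=-t$ and $|\sigma|\le|t-t_*|/(c_1n)$. With this $\sigma$ and $j=0$, the integrand in (A.7) equals
$$\exp\big(-\Psi''(\sigma)\omega^2/(2n)+O(|\omega|^3/\sqrt n)\big)$$
on bounded sets of $\omega$. Because of the integrable majorant, the integral equals $\sqrt{2\pi n/\Psi''(\sigma)}+o(1)$ as $n\to\infty$, uniformly in $G$ and $t\in I$. For large $n$ we obtain
$$G(t)>0,\qquad|G'(t)/G(t)|\le C\big(|t-t_*|/n+n^{-1/2}\big)\qquad\forall t\in I.$$
Since $G$ is causal, $I\subset[0,Ln]$ for a suitable $L$. Taking $|\sigma|=n^{-1/2}$ in (A.8) gives $G(t)\le Cn^{-1/2}e^{-|t-t_*|/\sqrt n}$, and the first inequality in (A.6) follows.

For $t\notin I$, take $|\sigma|=\sigma_1=\min\{\sigma_0,c_1\sigma_0/(2C_1)\}$ in (A.8), with sign opposite to that of $t-t_*$. This gives $|G|+|G'|\le Ce^{-\sigma_1|t-t_*|/2}$. Since $|t_*|\le Cn$, the second inequality follows for small $\lambda_1$ and large $n$. ∎

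Increase $n_1$ so that $e^{-\lambda_1n_1/2}\le1/4$. Then fix $\delta>0$ so small that
$$2\delta\le\lambda,\qquad10\delta L\le\lambda_1,\qquad\int|G|\,(e^{2\delta|t|}-1)\le\tfrac12\quad\forall G\in\mathcal K_n,\ n<n_1.$$
Let $w>0$ and $|w'|\le\delta w$, so that $e^{-\delta s}\le w(t-s)/w(t)\le e^{\delta s}$ for $s\ge0$. There is $C_0\ge1$ such that, for all $n\ge0$ and $G\in\mathcal K_n$,
$$\int|G|\le C_0,\qquad G*w\ge\tfrac14e^{-\delta Ln}w,\qquad|G|*w^2\le C_0e^{2\delta Ln}w^2.\tag{A.9}$$
For $n<n_1$ this follows from the choice of $\delta$. For $n\ge n_1$, split the integrals over $I$ and its complement, and use (A.6) together with $\frac12\le\int_IG\le2$.

Put
$$\beta_n=2-\frac1{n+1},\qquad\Phi_n(v)=\delta v\,(1-\beta_n\sqrt v).$$
The functions $\Phi_n$ are concave, and they are 1-Lipschitz on $[0,1]$. Inequalities for derivatives are understood almost everywhere.

**Definition 2.** A bounded Lipschitz function $w$ is *admissible* on $(-\infty,T]$, where $T\le\infty$, if on this interval
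$$G*w>0,\qquad|(G*w)'|\le\Phi_n(G*w)\qquad\forall n\ge0,\ \forall G\in\mathcal K_n.$$

Admissible functions form a convex set. Taking $n=0$ shows that they satisfy $w>0$ and $|w'|\le\delta w$. A delay by $\tau$ turns a function admissible up to $T$ into one admissible up to $T+\tau$. Also, $w$ is admissible if, for some constant $\sigma\in(0,1/32]$,
$$|w-\sigma|+|w'|\le\delta\sigma/(4C_0).\tag{A.10}$$
Indeed, in this case $\sigma/2\le G*w\le1/16$ and $|(G*w)'|\le\delta\sigma/4\le\Phi_n(G*w)$.

The next lemma is the main step. Put $\rho=1/(100C_0^2)$.

**Lemma 3.** *For every $\Lambda\ge1$ there is $\gamma=\gamma(\Lambda)\in(0,1]$ with the following property. Let $w$ be admissible on $(-\infty,T]$, and let $v,e$ be Lipschitz functions satisfying there $|e|+|e'|\le\gamma w^2$ and*
$$w\le\rho,\qquad w/\Lambda\le v\le\rho,\qquad|v-w|+|v'-w'|\le\Lambda w^2,\qquad|v'|\le\gamma.\tag{A.11}$$
*Then, for every $g\in\mathcal K_1$, the function $\tilde w=g*v+e$ is admissible on $(-\infty,T]$, and $\tilde w\ge w/(C\Lambda)$.*

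*Proof.* Fix $n\ge0$, $G\in\mathcal K_n$ and $t\le T$, and put $V=G*\tilde w$. By the choice of $\rho$, we have $|G|*|\tilde w|\le1/36$. We must show that $V>0$ and $|V'|\le\Phi_n(V)$ at $t$.

Put $\eta=16\delta L$. An integer $n_0\ge n_1$ will be chosen in Cases 1 and 3, depending on $\Lambda$ but not on $\gamma$. The constant $\gamma$ is then chosen in Case 2.

*Case 1: $w(t)\le e^{-\eta\max(n,n_0)}$.* Put $U=G*g*w$. Since $G*g\in\mathcal K_{n+1}$, admissibility of $w$ gives $|U'|\le\Phi_{n+1}(U)$. By (A.9) and (A.11),
$$\tfrac14e^{-\delta L(n+1)}w\le U\le1,\qquad|V-U|+|V'-U'|\le E:=C\Lambda e^{2\delta Ln}w^2.$$
At the point $t$, therefore,
$$E/U^{3/2}\le C\Lambda e^{7\delta Ln/2}\sqrt w\le C\Lambda e^{-4\delta L\max(n,n_0)}.$$
For large $n_0$ and all $n$, the right-hand side is at most
$$\frac{\delta}{2(n+1)(n+2)}=\frac\delta2(\beta_{n+1}-\beta_n).$$
Hence $V\ge U/2$, and
$$|V'|\le\Phi_{n+1}(U)+E\le\Phi_n(U)-E\le\Phi_n(V).$$

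*Case 2: $n\le n_0$ and $w(t)>e^{-\eta n_0}$.* The kernel $G*g$ has integral one, and its first absolute moment is bounded in terms of $n_0$. Since $|v'|\le\gamma$ and $|e|+|e'|\le\gamma$, we get
$$|V-v|+|V'|\le C(n_0)\gamma.$$
On the other hand, $v(t)\ge e^{-\eta n_0}/\Lambda$. For small $\gamma$ it follows that $V\ge v/2$ and $|V'|\le\delta V/2\le\Phi_n(V)$ at $t$.

For $n=0$, Cases 1 and 2 cover all $t\le T$. We have thus proved that on $(-\infty,T]$
$$\tilde w\ge w/(C\Lambda),\qquad|\tilde w'|\le\delta(\tilde w-\tilde w^{3/2}),\tag{A.12}$$
with $C$ independent of $n_0$.

*Case 3: $n>n_0$ and $w(t)>e^{-\eta n}$.* With $I$ from Lemma 2, put
$$X=\int_IG(s)\tilde w(t-s)\,ds,\qquad Z=\int_IG(s)\tilde w(t-s)^{3/2}ds,\qquad E=e^{-\lambda_1n}\tilde w(t).$$
By (A.6) and (A.12), we have $|V(t)-X|\le E$ and $\frac12e^{-\delta Ln}\tilde w(t)\le X\le1/36$. Since $\lambda_1\ge10\delta L$, for large $n_0$
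$$E/X^{3/2}\le C\sqrt\Lambda\,e^{-(\lambda_1-19\delta L/2)n}\le\delta/2.$$
In particular, $V(t)>0$.

We estimate $V'$ in two ways. The formula $V'=G*\tilde w'$ and (A.12) give
$$|V'(t)|\le\delta(X-Z)+E.$$
The formula $V'=G'*\tilde w$, Hölder's inequality and (A.6) give
$$|V'(t)|\le Cn^{-1/2}Z^{2/3}+E.$$
If $Z\ge3X^{3/2}$, we use the first estimate. Otherwise, the second gives $|V'(t)|\le\delta X/2+E$ for large $n_0$, and $X/2\le X-3X^{3/2}$ because $X\le1/36$. Since $\beta_n\le2$, in both cases
$$|V'(t)|\le\delta(X-3X^{3/2})+E\le\Phi_n(X)-\delta X^{3/2}+E\le\Phi_n(X)-E\le\Phi_n(V(t)).\qquad∎$$

**Corollary 3.** *For every $\Lambda\ge1$ there is $\gamma_1=\gamma_1(\Lambda)>0$ with the following property. Let $(p_j)$ be a probability vector. On $(-\infty,T]$, let the functions $w_j$ be admissible, let the pairs $(w_j,v_j)$ satisfy (A.11), and let $z$ be measurable with*
$$|z(t)|\le\gamma_1\sup_{s\ge0}e^{-\lambda s}\sum_jp_jw_j(t-s)^2.\tag{A.13}$$
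*Then, for any pair $k,g$ from Lemma 1, the function $g*\sum_jp_jv_j+k*z$ is admissible on $(-\infty,T]$ and is at least $\sum_jp_jw_j/(C\Lambda)$.*

*Proof.* The function $q=\sum_jp_jw_j^2$ satisfies $|q'|\le2\delta q\le\lambda q$, so the supremum in (A.13) equals $q(t)$. For $e=k*z$ we have $e'=z-g*z$, and Lemma 1 gives $|e|+|e'|\le C\gamma_1q$.

Put $e_j=e\,w_j^2/q$. Then $\sum_jp_je_j=e$, and $|e_j|+|e_j'|\le C\gamma_1w_j^2\le\gamma w_j^2$ for small $\gamma_1$. Apply Lemma 3 to each function $g*v_j+e_j$ and take the convex combination. ∎

It remains to bring the network to this form. In the setting of Proposition 2, freeze the histories by putting $\bar y_i(t)=y_i(\max(t,0))$. Define
$$\Delta_{ij}(t)=M-\bar y_j(t-\tau_{ij}),\qquad\tilde u_i=\sum_ja_{ij}\big(\varphi_{ij}(-\Delta_{ij})+\Delta_{ii}\big),$$
$$q_i=\sum_jp_{ij}\Delta_{ij}^2,\qquad Q_i(t)=\sup_{s\ge0}e^{-\lambda s}q_i(t-s).$$
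Let $H_i$ be the function $H$ of agent $i$ at level $M$.

**Lemma 4.** *Let (A.1)–(A.3) hold with sufficiently small $\nu$, and let all outputs lie in $[m,M]$ on $[0,T]$. Then $|\xi_i|+|\dot y_i|\le C(d+\nu)\ell\le C\nu$ on $[0,T]$, and*
$$|\dot{\bar y}_i-H_i*\tilde u_i|\le C\mu\,Q_i\quad\text{on }(-\infty,T],\qquad\text{where }\mu=\sqrt d+\nu/\ell.\tag{A.14}$$
*The same bounds hold on $\mathbb R$ for any solution defined on $\mathbb R$ with $|\xi_i|\le\rho_0$ and outputs in $[m,M^*]\subset[m,M]$. In that case one takes $\bar y_i=y_i$ and uses $M^*$ instead of $M$ in $\Delta_{ij}$ and $H_i$.*

*Proof.* Since $h\le\ell$, the histories also lie in $[m,M]$. Hence $|u_i|\le Cd\ell\le C\nu$ by (A.2), and $|\xi_i(0)|\le\nu\ell$. The first claim now follows from Lemma 1.

Since $p_{ii}\ge1/C$, the Cauchy–Schwarz inequality gives
$$\Delta_{ii}\le C\sqrt{q_i},\qquad\sum_ja_{ij}(\Delta_{ii}+\Delta_{ij})\le C\sqrt{d\,q_i}.$$
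Let $\bar u_i=\sum_ja_{ij}\varphi_{ij}(\Delta_{ii}-\Delta_{ij})$ be the input computed from the frozen outputs. Assumption 1 implies
$$|\varphi_{ij}(\Delta_{ii}-\Delta_{ij})-\varphi_{ij}(-\Delta_{ij})-\Delta_{ii}|\le\Gamma\Delta_{ii}(\Delta_{ii}+\Delta_{ij}).$$
Thus $|\bar u_i-\tilde u_i|\le C\sqrt d\,q_i$, and also $|\bar u_i|\le C\sqrt{d\,q_i}$.

By (A.2) and (A.3), $|y_j-\bar y_j|\le(\nu/\ell)(M-\bar y_j)^2$ at all times. Hence $|u_i-\bar u_i|\le C(\nu/\ell)q_i$. The same conditions give $|\xi_i(0)|+|\bar u_i(0)|\le C(\nu/\ell)q_i(0)$. Since $q_i\le\ell^2$, we obtain
$$|u_i-\tilde u_i|\le C\mu q_i,\qquad|u_i|\le C(\sqrt d+\nu)\sqrt{q_i},\qquad|\xi_i(0)|+|\tilde u_i(0)|\le C\mu q_i(0).\tag{A.15}$$

We now drop the index $i$. Note that $q(t-s)\le Q(t-s)\le e^{\lambda s}Q(t)$ for $s\ge0$, and that $|\xi(0)|\le\nu\sqrt{q(0)}$. Hence (A.4) gives $|\xi|\le C(\sqrt d+\nu)\sqrt Q$.

Let $R=(R^y,R^\xi)$ be the difference between $f$ and its linearization at level $M$, evaluated along the solution. Since $f$ vanishes on the whole curve of equilibria,
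$$|R|\le C\big(|y-M|+|\xi|+|u(t-\theta)|\big)\big(|\xi|+|u(t-\theta)|\big)\le C(\sqrt d+\nu)Q\le C\mu Q.$$

For $t<0$, the left-hand side of (A.14) equals $H(0)|\tilde u(0)|$, and (A.15) applies. For $t>0$, variation of constants gives
$$\begin{aligned}\dot y-H*\tilde u={}&\mathsf Ce^{\mathsf At}\big(\xi(0)+\mathsf A^{-1}\mathsf B\tilde u(0)\big)+R^y(t)+\mathsf D(u-\tilde u)(t-\theta)\\&+\int_0^t\mathsf Ce^{\mathsf A(t-s)}\big(R^\xi(s)+\mathsf B(u-\tilde u)(s-\theta)\big)\,ds.\end{aligned}$$
Each term is bounded by $C\mu Q(t)$.

For a solution defined on $\mathbb R$ we have $u=\bar u$. Sending the initial time to $-\infty$ in (A.4) and in the variation of constants formula removes the initial terms. The other estimates are unchanged. ∎

### A.2 Proof of Proposition 2

*Step 1: scaling.* Let all outputs lie in $[m,M]$ on $[0,T]$. For a number $r>0$ to be chosen, put
$$\kappa=r/\ell,\qquad w_{ij}=\kappa\Delta_{ij},\qquad w_i=w_{ii},\qquad v_{ij}=-\kappa\varphi_{ij}(-\Delta_{ij}),$$
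$$z_i=\dot w_i+b_iH_i*\Big(w_i-\sum_jp_{ij}v_{ij}\Big)=-\kappa(\dot{\bar y}_i-H_i*\tilde u_i).$$
Thus $w_{ij}(t)=w_j(t-\tau_{ij})$. Let $k_i,g_i$ be the kernels corresponding to $H_i$ and $b_i$. Convolving $z_i$ with $k_i$ gives
$$w_i=g_i*\sum_jp_{ij}v_{ij}+k_i*z_i.\tag{A.16}$$

Assumption 1 and Lemma 4 yield
$$0\le w_{ij}\le r,\qquad w_{ij}/\Gamma\le v_{ij}\le Cr,\qquad|w_{ij}'|+|v_{ij}'|\le Cr(d+\nu),$$
$$|v_{ij}-w_{ij}|+|v_{ij}'-w_{ij}'|\le\frac\Gamma\kappa\,w_{ij}\big(w_{ij}+|w_{ij}'|\big),\qquad|z_i|\le\frac{C(\ell\sqrt d+\nu)}r\,\kappa^2Q_i.\tag{A.17}$$
Here $\kappa^2Q_i$ is the supremum in (A.13) for the functions $w_{ij}$ and the weights $p_{ij}$.

First fix $r_*>0$ so small that $r\le r_*$ implies
$$w_{ij}\le\rho/2,\qquad v_{ij}\le\rho/2,\qquad|w_i|+|w_i'|\le\delta\rho/(8C_0).\tag{A.18}$$
Next put $\kappa_0=r_*/|Y|$ and $\Lambda=\Gamma+2\Gamma/\kappa_0$, and take $\gamma,\gamma_1$ from Lemma 3 and Corollary 3. We need $r\le r_*$ such that
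$$r/\ell\ge\kappa_0,\qquad Cr(d+\nu)\le\gamma,\qquad C(\ell\sqrt d+\nu)/r\le\gamma_1/2.$$
If $d\le\nu$, take $r=r_*$. Otherwise $\ell\le\nu$, and we take $r=\min\{r_*,\gamma/(C(\bar d+1))\}$. In both cases, all three inequalities hold for sufficiently small $\nu$.

With these choices, $|z_i|\le\frac12\gamma_1\kappa^2Q_i$. Moreover, the pair $(w_{ij},v_{ij})$ satisfies (A.11) on any half-line on which $w_{ij}$ is admissible.

*Step 2: the maximum principle.* Suppose that $m<y_i<M$ on $[0,T]$ for all $i$. Then all $w_i$ and $Q_i$ are bounded away from zero on $(-\infty,T]$.

Delay all the functions $w_{ij},v_{ij}$, including those with $j=i$, by an additional time $\tau_0>0$. Identity (A.16) remains true if $z_i$ is changed by a term that is uniformly $O(\tau_0)$. The supremum in (A.13) also changes by $O(\tau_0)$. Since $z_i$ satisfied (A.13) with $\gamma_1/2$, the modified functions satisfy (A.13) for small $\tau_0$. This $\tau_0$ may depend on the solution and on $T$.

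On $(-\infty,0]$ the functions $w_i$ are positive constants, so they are admissible by (A.10). Suppose that they are all admissible up to some $T'<T$. The delayed functions are then admissible up to $T'+\tau_0$. By (A.16) and Corollary 3, all $w_i$ are admissible up to $\min(T'+\tau_0,T)$. After finitely many steps we reach $T$. In particular, $|w_i'|\le\delta w_i$, so
$$M-y_i(t)\ge he^{-\delta t}\qquad\text{for }0\le t\le T.$$

The reflection $x\mapsto-x$, $u\mapsto-u$, $\varphi(s)\mapsto-\varphi(-s)$ preserves the assumptions and the constants. It gives $y_i(t)-m\ge he^{-\delta t}$. Thus no output can reach $m$ or $M$ in finite time. By Lemma 4, $|\xi_i|\le C\ell$, and the solution exists for all $t\ge0$.

*Step 3: limit solutions.* Put
$$M^*=\max_i\limsup_{t\to\infty}y_i(t),\qquad m^*=\min_i\liminf_{t\to\infty}y_i(t).$$
Choose $i_0$ and $t_l\to\infty$ with $y_{i_0}(t_l)\to M^*$. The states and their derivatives are bounded. Along a subsequence, the shifts $x_i(t_l+\cdot)$ therefore converge locally uniformly to a solution defined on $\mathbb R$. Its outputs lie in $[m,M^*]$, its internal variables satisfy $|\xi_i|\le C\nu\le\rho_0$, and its output $i_0$ equals $M^*$ at time zero.

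Define $w_{ij},v_{ij},z_i$ for this solution with the same $\kappa$ and with $M^*$ in place of $M$. By the last part of Lemma 4, all estimates of Step 1 hold on $\mathbb R$.

By (A.10) and (A.18), the functions $w_i+\sigma$ are admissible on $\mathbb R$ for $\sigma=\rho/2$. Suppose that they are all admissible for some $\sigma\in(0,\rho/2]$. By (A.17) and (A.18), the pairs $(w_{ij}+\sigma,v_{ij}+\sigma)$ satisfy (A.11). For these pairs, the right-hand side of (A.13) is at least $|z_i|+\gamma_1\sigma^2/2$.

Fix $c_3\in(0,1)$ with $c_3b_iH_i(0)\le\gamma_1/2$ for all $i$. Since $\int g_i=1$ and $\int k_i=1/(b_iH_i(0))$, identity (A.16) gives
$$w_i+\sigma-c_3\sigma^2=g_i*\sum_jp_{ij}(v_{ij}+\sigma)+k_i*\big(z_i-c_3b_iH_i(0)\sigma^2\big).$$
By Corollary 3, the left-hand side is admissible and is at least $\sum_jp_{ij}w_{ij}/(C\Lambda)$. The iteration $\sigma\mapsto\sigma-c_3\sigma^2$ drives $\sigma$ to zero. In the limit,
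$$|w_i'|\le\delta w_i,\qquad w_i(t)\ge\frac1{C\Lambda}\sum_jp_{ij}w_j(t-\tau_{ij})\qquad\forall i.\tag{A.19}$$

*Step 4: consensus.* Since $w_{i_0}(0)=0$, the first inequality in (A.19) gives $w_{i_0}\equiv0$. By the second, $w_j\equiv0$ for every node $j$ from which $i_0$ can be reached, and hence for every root.

No arc enters the set of roots from outside, so the roots form an autonomous subnetwork. In the limit solution their outputs equal $M^*$ and their inputs vanish. By (A.4), their internal variables vanish too.

For the original solution, the data of this subnetwork at time $t_l$ therefore tend to the equilibrium at level $M^*$. Only a history of finite length affects the future, so the older part may be replaced by a constant. Take any small $h'>0$. For large $l$, the subnetwork satisfies (A.2) and (A.3) at time $t_l$ with the interval $[M^*-2h',M^*+2h']$ and the margin $h'$. By Step 2, its outputs never leave this interval. Hence the outputs of the roots converge to $M^*$.

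By reflection, they also converge to $m^*$. Thus $m^*=M^*$, and all outputs have a common limit. Then $u_i\to0$, and (A.4) gives $\xi_i\to0$. ∎

### A.3 Proof of Theorem 1

Decrease $\varepsilon$ so that $[m,M]=[m_0-\varepsilon,M_0+\varepsilon]$ lies in the interior of a compact interval $Y\subset J$ with $|Y|\le\ell_0$. Put $\vartheta=1/4$ and choose $\bar d>0$ with $\bar d\max_{\mathcal F\times Y}\alpha\le1/4$. Let $\nu$ be given by Proposition 2, and require $d_0\le\min(\bar d,\nu)$.

If the agents start at rest, then (A.2) and (A.3) hold with $h=\varepsilon$ as soon as $d_0\le\nu\varepsilon^2/\ell^2$. Proposition 2 places no restriction on the delays, so this proves the last claim of the theorem.

In general, fix a small $\varepsilon_1>0$. Every uncoupled motion starting in $\mathcal X$ enters the open set
$$\{\operatorname{dist}(y,[m_0,M_0])<\varepsilon_1,\ |\xi|<\varepsilon_1\}.$$
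By continuous dependence and compactness, it does so no later than a common time $T_1$. By statement 2 of Lemma 1, afterwards $|\xi|\le C\varepsilon_1$, and the output moves by at most $C\varepsilon_1$ in total.

Put $T_0=T_1+\bar\tau+\max_{\mathcal F}\theta$. On $[0,T_0]$ the uncoupled motions are uniformly bounded. As long as every agent of the network is within distance one of its uncoupled motion, all inputs are $O(d_0)$. By Gronwall's inequality, applied to each agent separately, this distance is then $O(d_0)$ as well. These bounds depend on $\mathcal X$, $B$ and $T_0$, but not on the network. For small $d_0$, every agent thus stays within $\varepsilon_1$ of its uncoupled motion on $[0,T_0]$.

Take $T_0$ as the new initial time. The history before $T_1$ no longer matters and may be replaced by a constant. For small $\varepsilon_1$, condition (A.2) holds with $h=\varepsilon/2$, and the left-hand side of (A.3) is at most $C\varepsilon_1+d_0\ell$. Choosing first $\varepsilon_1$ and then $d_0$ small, we obtain both statements from Proposition 2. ∎

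### A.4 Proof of Theorem 2

By (5) and the uniform continuity of the passivity index, (A.1) holds on a small fixed interval $Y$ centered at $c_0$, with $\vartheta$ replaced by $(\vartheta+1/2)/2$. Let $\nu$ be given by Proposition 2, and put
$$K_1=16(1+\bar d)/\nu,\qquad[m,M]=[c_0-K_1\varepsilon,\ c_0+K_1\varepsilon],\qquad h=K_1\varepsilon/2.$$
The left-hand side of (A.3) is at most $2(1+\bar d)\varepsilon=\nu h^2/\ell$. For small $\varepsilon_0$ we also have $[m,M]\subset\operatorname{int}Y$ and $\ell\le\nu$, so (A.2) holds. Proposition 2 gives both statements. In the linear case, any initial deviation can be rescaled to be smaller than $\varepsilon_0$. ∎

### A.5 Proof of Proposition 1

The leader has zero input, so convergence of its internal variables to zero forces $\mathsf A$ to be Hurwitz. If $H(0)\le0$, the function $s+dH(s)$ has a real zero $s_0\ge0$. The linearized pair then has a solution in which the leader stays at zero and the follower's output is $e^{s_0t}$. This proves statement 1.

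For statement 2, put $F(s)=1+s/(dH(s))$. The linearized ring has a solution $y_j=\zeta^{-j}e^{st}$ whenever $\operatorname{Re}s>0$, $F(s)=\zeta$ and $\zeta^N=1$. Since $\alpha(c)d>1/2$, identity (A.5) with $b'=d$ gives $|F(\imath\omega)|<1$ for some $\omega$. Also, $|F(s)|\to\infty$ as $s\to+\infty$. Hence $|F(s_0)|=1$ at some point $s_0$ of the open right half-plane.

By the open mapping theorem, the image of a small neighborhood of $s_0$ contains an $N$th root of unity for every large $N$. The linearization then has a characteristic root with positive real part. Such a root makes the equilibrium of a $C^1$ retarded differential equation unstable (Hale and Verduyn Lunel, 1993). ∎
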